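# The Three Speeds of the MMSIS Conjugate Gradient Method in Two Variables under the Exact Line Search

Claude

*Autonomous unpublished manuscript*

***Abstract*—The MMSIS conjugate gradient method has no restart schedule and, beyond two variables, no quadratic termination. We study its speed under the exact line search, near a minimizer where the Hessian is positive definite and Lipschitz continuous. In two variables, every nonterminating run that converges to such a minimizer has exactly one of three speeds: linear, $\exp(-(\eta+o(1))k^2)$, or two-step quadratic. The linear ratio and the constant $\eta$ are determined explicitly by the condition number $\kappa$, and all three speeds occur for every $\kappa>1$. Every run started close enough to the minimizer terminates or converges Q-superlinearly. In three variables, under an explicit condition on the eigenvalues, a speed of the second kind occurs from an open set of starting points, even for quadratics.**

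***Index Terms*—Conjugate gradient method, MMSIS coefficient, exact line search, superlinear convergence, automatic restart, Lyapunov function.**

## I. Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is smooth. With $g_k=\nabla f(x_k)$, a conjugate gradient method computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}. \tag{2}$$

We use the exact line search: $\alpha_k$ is the smallest positive stationary point of $\alpha\mapsto f(x_k+\alpha d_k)$. Thus

$$g_{k+1}^Td_k=0,\qquad g_k^Td_k=-\|g_k\|^2. \tag{3}$$

Four known coefficients are

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{PRP}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2},$$

$$\beta_k^{RMIL}=\frac{g_k^T(g_k-g_{k-1})}{\|d_{k-1}\|^2},\qquad \beta_k^{NPRP}=\frac{\|g_k\|^2-\frac{\|g_k\|}{\|g_{k-1}\|}|g_k^Tg_{k-1}|}{\|g_{k-1}\|^2},$$

from [1], [2], [3] and [4], respectively. Malik, Mamat, Abas, Sulaiman and Sukono [5] combined the last two and subtracted one more term, obtaining

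$$\beta_k^{MMSIS}=\frac{\Big(\|g_k\|^2-\big(1+\frac{\|g_k\|}{\|g_{k-1}\|}\big)|g_k^Tg_{k-1}|\Big)_+}{\|d_{k-1}\|^2}, \tag{4}$$

where $z_+=\max\{z,0\}$. Their analysis concerns sufficient descent and the property $\liminf\|g_k\|=0$.

Their experiments show a contrast that this analysis does not address. On a quadratic in 500 variables, MMSIS needs about two to three times as many iterations as FR. On the extended Beale function, which is a sum of copies of a function of two variables, it needs about one sixth as many. We therefore ask whether the truncation in (4) acts as a restart rule that finds the right period by itself, and what happens on runs where it does not.

The classical theory does not answer this. FR and PRP converge $n$-step quadratically when restarted every $n$ steps [6], [7], but the proofs rely on the schedule and on quadratic termination. Without restarts, Crowder and Wolfe [8] gave examples of linear convergence. Powell [9] proved that on a convex quadratic, the classical method with an arbitrary downhill first direction either terminates or converges only linearly. The same alternative holds for steepest descent [10] and for periodically restarted conjugate gradients [11]; see [12] for the recent resolution of Forsythe's conjecture on the latter. Powell [13] introduced a restart test that compares $|g_k^Tg_{k-1}|$ with $\|g_k\|^2$, and the truncation in (4) is a test of this kind. Worst-case linear bounds for FR and PRP are given in [14].

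In two variables, PRP with the exact line search follows the same lines as the variable metric methods [15], which converge superlinearly [16]. That argument needs consecutive directions to be conjugate, which fails for (4). The closest results in spirit concern cyclic steepest descent on quadratics. Li and Wang [17] show that for two distinct eigenvalues, a balanced zigzag is the only obstruction to R-superlinear convergence. Gu [18] proves doubly exponential convergence from almost every point when the cycle is long enough. That method has a fixed schedule. We know of no earlier superlinear convergence result for (4).

Throughout, we write

$$G_k=\|g_k\|,\qquad \rho_k=G_{k+1}/G_k .$$

A run *restarts* at $k\ge1$ if $\beta_k=0$. It is *Q-superlinear* if $\rho_k\to0$, and *two-step quadratic* if $G_{k+2}=O(G_k^2)$.

Section II reduces the method in two variables to scalar recurrences. Section III proves the classification, its local form, and the result in three variables. Section IV shows that all three speeds occur and compares MMSIS with FR and RMIL. Section V concludes.

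## II. The MMSIS Method in Two Variables

**Algorithm 1.** *(MMSIS method [5], exact line search)*

**Step 1.** *Take $x_0$ and put $d_0=-g_0$, $k=0$.*

**Step 2.** *If $g_k=0$, terminate.*

**Step 3.** *Obtain $x_{k+1}$ by the exact line search along $d_k$.*

**Step 4.** *Form $d_{k+1}$ from (2) and (4), increase $k$ by one, and return to Step 2.*

**Assumption 1.** *The point $x^*$ is stationary. On a closed ball $\Omega$ centered at $x^*$, the Hessian of $f$ is Lipschitz continuous and its eigenvalues lie in $[\mu,L]$, with $\mu>0$.*

**Assumption 2.** *The run does not terminate, and $x_k\in\Omega$ for all large $k$.*

These assumptions cover every nonterminating run on a strongly convex $C^3$ function. They also cover every nonterminating run that converges to a nondegenerate local minimizer of a $C^3$ function.

Let $A=\nabla^2f(x^*)$, and let $\kappa$ be its condition number. For a step inside $\Omega$, let $A_k$ be the mean of the Hessian over the segment $[x_k,x_{k+1}]$. Then $g_{k+1}=g_k+\alpha_kA_kd_k$.

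With each real number $t$ we associate

$$c=(1+t^2)^{-1/2},\qquad s=ct,\qquad K=c^2(1-|s|),$$

and we write $c_k,s_k$ when $t=t_k$. Define the continuous function

$$H(m,t)=\operatorname{sgn}(m-t)\,\big(K|m-t|-|s|c\big)_+ . \tag{5}$$

Now let $n=2$, and let $J$ be either rotation through a right angle. Put $e_k=d_k/\|d_k\|$ and $v_k=(-1)^kJe_k$. Define $t_k,a_k,m_k,r_k$ by

$$g_k=-G_k(c_ke_k+s_kv_k),\qquad A_ke_k=a_k(e_k+m_kv_k),\qquad r_k=c_k(m_k-t_k).$$

Thus $t_k$ is the signed tangent of the angle between $d_k$ and $-g_k$. We have $t_0=0$, and a restart at $k$ means $t_k=0$.

**Lemma 1.** *Let $n=2$ and let Assumption 1 hold. If $x_k,x_{k+1}\in\Omega$, then $\rho_k=|r_k|$. If also $r_k\neq0$, then*

$$t_{k+1}=H(m_k,t_k), \tag{6}$$

$$(e_{k+1},v_{k+1})=\pm\,(s_{k+1}e_k-c_{k+1}v_k,\ -c_{k+1}e_k-s_{k+1}v_k). \tag{7}$$

*Proof:* The vector $g_{k+1}-g_k$ is a multiple of $A_ke_k$, and $g_{k+1}\perp e_k$. Hence $g_{k+1}=G_kr_kv_k$. By (3), $\|d_k\|=G_k/c_k$, so

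$$d_{k+1}=G_kr_k(\hat t e_k-v_k),\qquad \hat t=\frac{\beta_{k+1}}{c_kr_k}. \tag{8}$$

This gives (7), with the sign of $r_k$ and with the numbers $\hat c,\hat s$ associated with $\hat t$. It follows that $\hat ce_{k+1}+\hat sv_{k+1}=-g_{k+1}/G_{k+1}$, so $t_{k+1}=\hat t$. Finally, $g_{k+1}^Tg_k=-G_k^2r_ks_k$, and (4) gives

$$\beta_{k+1}=c_k^2|r_k|\big(|r_k|-(1+|r_k|)|s_k|\big)_+=c_kr_kH(m_k,t_k).$$

This proves (6). ■

## III. Convergence Analysis

The analysis rests on a scalar inequality that produces a Lyapunov function. Define

$$N(t)=\frac{t+sc}{K},\qquad \psi(t)=\exp\int_1^{|t|}\frac{dy}{N(y)},\qquad \psi(0)=0 .$$

For $y\ge0$, direct calculation gives

$$N(y)=y(2+y^2)\big(1+y^2+y\sqrt{1+y^2}\big)=2y+2y^2+y^2E(y), \tag{9}$$

where $E(y)=3y+y^3+(2+y^2)\sqrt{1+y^2}-2$ is nonnegative and increasing. Hence $\psi$ is continuous, even, and strictly increasing on $[0,\infty)$.

**Lemma 2.** *For all real $m,t$ the following hold.*

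*(i) $H(m,0)=m$, and $H(m,t)=0$ if $|m-t|\le|t|$. Moreover, $H(m,t)$ lies between $0$ and $m$.*

*(ii) With $y=H(m,t)$,*

$$\Delta(m,t):=|m-t|\,\psi(t)-|m-y|\,\psi(y)\ \ge\ 0 .$$

*Equality requires $t=0$, $m=t$, or $m-t=N(t)$. In the last case $y=t$.*

*Proof:* The first two claims of (i) follow from (5) and $K|t|\le|s|c$. The identity $H(t+N(t),t)=t$ also follows from (5). The remaining claims are clear if $y=0$ or $t=0$. Since $H(-m,-t)=-H(m,t)$, we may therefore assume $y>0$ and $t\ne0$. Then

$$m-t=\frac{y+|s|c}{K},\qquad m-y=\Big(\frac1K-1\Big)y+\frac{|t|}{1-|s|}+t>0. \tag{10}$$

This completes (i).

Regard $y$ and $t$ as the independent variables in (10). If $t<0$, replacing $t$ by $|t|$ preserves $(m-t)\psi(t)$ and strictly increases $(m-y)\psi(y)$. It thus suffices to fix $t>0$ and show that $\Delta>0$ for $y\ne t$. Put

$$z=y+sc,\qquad b=\frac{1-K}{K(t+sc)}=\frac{1+s-s^2}{c(1-s)(2-s^2)},\qquad Q(y)=z+bz^2 .$$

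Then $m-t=z/K$ and $m-y=(t+sc)(1+bz)$. The function

$$D(y)=\log\frac{(m-t)\psi(t)}{(m-y)\psi(y)}$$

satisfies $D(t)=0$ and $D'=1/Q-1/N$. Also $Q(t)=N(t)$, and by (9),

$$N(y)-Q(y)=-Q(0)+(1-2bsc)\,y+(2-b)\,y^2+y^2E(y),$$

with $Q(0)>0$. There are two cases.

- Case 1: $s\le\frac12$. Then $b\le\frac54\big/\big(\frac{\sqrt3}2\cdot\frac12\cdot\frac74\big)<2$, so $(N-Q)/y$ is strictly increasing.
- Case 2: $s>\frac12$. Then $2bsc\ge s/(1-s)>1$, so $(N-Q)/y^2$ is strictly increasing.

In both cases $N-Q$, and hence $D'$, has the sign of $y-t$. Therefore $D(y)>0$ for $y\ne t$. ■

### A. Classification of the Runs in Two Variables

The Lyapunov function is

$$V_k=a_k\,|m_k-t_k|\,\psi(t_k).$$

It plays the role of Akaike's monotone quantity for steepest descent [10]. Here, however, the monotonicity drives the run away from the zigzag. The next lemma collects the estimates that we need.

**Lemma 3.** *Let $n=2$, let Assumptions 1 and 2 hold, and put $\gamma=\mu/L$. There are constants $C,Z>0$ and $\theta\in(0,1)$ such that the following hold for all large $k$.*

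*(i) $|t_k|,|m_k|\le1/\gamma$, and $G_j\le C\theta^{j-k}G_k$ for $j\ge k$.*

*(ii) For some $\gamma_k\in[\gamma,1/\gamma]$,*

$$a_{k+1}(m_{k+1}-t_{k+1})=a_k(m_k-t_{k+1})+O(G_k), \tag{11}$$

$$m_{k+1}=\gamma_km_k+O(G_k), \tag{12}$$

$$V_{k+1}=V_k-a_k\Delta(m_k,t_k)+O(G_k). \tag{13}$$

*The error terms vanish if $A_k=A_{k+1}$.*

*(iii) If $t_k=0$, then $r_k=t_{k+1}=m_k$ and $r_{k+1}=O(G_k)$.*

*(iv) If $|m_k|\ge ZG_k$, then $|m_{k+2}|\ge\frac12\gamma^2|m_k|$. If in addition $t_k=0$, then $t_{k+2}=0$.*

*For runs contained in $\Omega$, these statements hold from $k=0$ for as long as the quantities are defined, with constants independent of $x_0$.*

*Proof:* Clearly $\mu\le a_k\le L$ and $|m_k|\le1/\gamma$. Lemma 2(i) gives $|t_{k+1}|\le|m_k|$, so $c_k$ is bounded away from zero. Along the $k$-th step, the slope of $f$ rises from $-c_kG_k$ to $0$ at a rate of at most $L$. Hence $f(x_k)-f(x_{k+1})\ge c_k^2G_k^2/(2L)$. On $\Omega$, the quantities $f-f(x^*)$, $\|\nabla f\|^2$ and $\|x-x^*\|^2$ are comparable. This proves (i) and shows that $\|A_k-A\|=O(G_k)$.

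The linear substitution in (7) is its own inverse. So, with the same sign in both formulas,

$$e_{k+1}^TA_ke_k=\mp c_{k+1}a_k(m_k-t_{k+1}),$$

$$e_k^TA_{k+1}e_{k+1}=\mp c_{k+1}a_{k+1}(m_{k+1}-t_{k+1}).$$

The left sides differ by at most $\|A_{k+1}-A_k\|$, which proves (11). Rewrite (11) as

$$m_{k+1}=t_{k+1}+\frac{a_k}{a_{k+1}}(m_k-t_{k+1})+O(G_k).$$

Since $t_{k+1}$ lies between $0$ and $m_k$, this gives (12). Taking absolute values in (11) and multiplying by $\psi(t_{k+1})$ gives (13).

If $t_k=0$, then $t_{k+1}=m_k$, and (11) gives $m_{k+1}-t_{k+1}=O(G_k)$. This proves (iii). If also $|m_k|\ge ZG_k$ with $Z$ large, then $|m_{k+1}-t_{k+1}|\le|t_{k+1}|$, so $t_{k+2}=0$. The first claim of (iv) follows by applying (12) twice and enlarging $Z$. ■

We now define the constants of the classification. Let $\kappa>1$. The function

$$R(s)=\frac{s(2-s^2)}{(1-s)(1-s^2)}$$

increases from $0$ to $\infty$ on $[0,1)$. Hence there is a unique $s_*\in(0,1)$ such that

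$$\rho_*:=R(s_*)<1,\qquad \frac{1+\rho_*}{1-\rho_*}\cdot\frac{1+s_*}{1-s_*}=\kappa. \tag{14}$$

Put $t_*=s_*/\sqrt{1-s_*^2}$ and $V_*=\lambda_{\min}(A)N(t_*)\psi(t_*)>0$. Let $\Lambda$ be the smaller root of

$$(2\kappa-\Lambda)(2/\kappa-\Lambda)=\Lambda. \tag{15}$$

Comparing the two sides at $0$, $1$ and $2/\kappa$ shows that $0<\Lambda<\min\{1,2/\kappa\}$. For example, $\kappa=2$ gives $\Lambda=3-\sqrt5$.

**Theorem 1.** *Let $n=2$, and let a run of Algorithm 1 satisfy Assumptions 1 and 2. Then exactly one of the following holds.*

*(I) $\kappa>1$ and $\rho_k\to\rho_*$.*

*(II) $\kappa>1$, there are only finitely many restarts, and $\rho_{k+2}/\rho_k\to\Lambda$. In particular,*

$$\lim_{k\to\infty}\frac{\log\|g_k\|}{k^2}=\frac{\log\Lambda}{4}.$$

*(III) $\rho_k\to0$ and $\|g_{k+2}\|=O(\|g_k\|^2)$.*

*Proof:* The cases exclude one another, because (III) implies doubly exponential decay. Since $\sum G_k<\infty$, relation (13) shows that $V_k$ has a limit $V_\infty$ and that $\Delta(m_k,t_k)\to0$.

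*Step 1: $V_\infty>0$ implies (I).* Take any subsequence along which $(e_k,v_k,a_k,m_k,t_k)$ converges, together with the same data at index $k+1$. Denote the limits by unprimed and primed letters. Lemma 2(ii), applied at both indices, gives $t'=t\ne0$ and $m'=m=t+N(t)$. Then (11) gives $a'=a$. The limit of $r_k$ is

$$r=cN(t)=\operatorname{sgn}(s)R(|s|).$$

After changing the sign of $e'$ if necessary, $e'=se-cv$. Thus

$$e^Te'=s,\qquad e^TAe=e'^TAe'=a,\qquad e^TAe'=-ar .$$

The nonzero vectors $e+e'$ and $e-e'$ are orthogonal and $A$-orthogonal. So they are eigenvectors of $A$, with eigenvalues $a(1-r)/(1+s)$ and $a(1+r)/(1-s)$. Both eigenvalues are positive, and $r$ and $s$ have the same sign. Hence $\kappa>1$ and $|s|$ solves (14). The subsequence was arbitrary, so $\rho_k\to\rho_*$. We also obtain

$$V_\infty\ge V_*. \tag{16}$$

*Step 2: an alternative when $V_\infty=0$.* From now on let $V_\infty=0$. Every limit point $(m,t)$ of $(m_k,t_k)$ has $m=t$ or $t=0$, so it satisfies $(m-t)(m-H(m,t))=0$. By (11), $r_kr_{k+1}\to0$. That is, $G_{k+2}/G_k\to0$.

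Suppose that $m_k=O(G_k)$. Then $\rho_k\le|m_k|+|m_{k-1}|=O(G_{k-1})$, and (III) holds.

Otherwise $|m_k|\ge ZG_k$ for some arbitrarily large $k$. Lemma 3(iv) and induction then show that $|m_{k+2j}|/G_{k+2j}\to\infty$ as $j\to\infty$. By (12), the same holds for the other parity. We may therefore assume

$$G_k=o(|m_k|),\qquad m_{k+1}=(\gamma_k+o(1))\,m_k. \tag{17}$$

*Step 3: (17) and infinitely many restarts imply (III).* By Lemma 3(iv), $t_k=0$ for all large $k$ of one parity. For these $k$, Lemma 3(iii) and (17) give

$$G_{k+1}=|m_k|G_k,\qquad G_{k+2}=O(G_kG_{k+1}),\qquad G_{k+3}=|m_{k+2}|G_{k+2}=O(G_{k+1}^2).$$

So the run is two-step quadratic, and $\rho_{k+1}\to0$ along this parity.

For the same $k$, the vector $e_{k+1}$ is orthogonal to both $A_ke_k$ and $e_{k+2}$. Hence $e_{k+2}$ is parallel to $A_ke_k$. By the Cauchy–Schwarz inequality,

$$a_{k+2}+O(G_k)=\frac{e_k^TA_k^3e_k}{e_k^TA_k^2e_k}\ge\frac{e_k^TA_k^2e_k}{e_k^TA_ke_k}=a_k(1+m_k^2).$$

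Since $a_k\in[\mu,L]$, the numbers $\rho_k^2=m_k^2$ are summable along this parity. Thus $\rho_k\to0$ along the whole sequence.

*Step 4: (17) and finitely many restarts imply (II).* If $\kappa=1$, then $m_k=O(\|A_k-A\|)=O(G_k)$, contrary to (17). So $\kappa>1$.

By (17), $m_k$ eventually has a constant sign. Replacing $J$ by $-J$ if necessary, we take this sign to be positive. Lemma 2(i) then gives $m_k-t_k>t_k>0$ for large $k$. Hence $V_k\ge\mu t_k\psi(t_k)$, and so $t_k\to0$. Now (10) yields

$$m_k-t_k\sim t_k+t_{k+1},\qquad m_k-t_{k+1}\sim2t_k. \tag{18}$$

In particular $m_k\to0$, so all limit points of $e_k$ are eigenvectors of $A$. Since $e_k^Te_{k+1}=\pm s_{k+1}\to0$, the two eigendirections alternate. Therefore $a_k/a_{k+1}\sim\omega_k$, where $\omega_k$ alternates between $\kappa$ and $1/\kappa$.

Insert (18) into (11). By (17) and (18), the error term is $o(t_{k+1}+t_{k+2})$. With $p_k=t_{k+1}/t_k>0$, we obtain

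$$p_k(1+p_{k+1})=2\omega_k(1+o(1)).$$

Thus $p_k\le P:=3\kappa$ for large $k$, and consequently $p_k$ is also bounded away from zero. By (15), the numbers $\bar p_k=2\omega_k-\Lambda\in(0,P)$ satisfy $\bar p_k\bar p_{k+1}=\Lambda$ and $\bar p_k(1+\bar p_{k+1})=2\omega_k$. The function $u\mapsto\log(1+e^u)$ has slope at most $P/(1+P)$ for $u\le\log P$. Hence

$$\Big|\log\frac{p_k}{\bar p_k}\Big|\le\frac{P}{1+P}\,\Big|\log\frac{p_{k+1}}{\bar p_{k+1}}\Big|+o(1).$$

Taking upper limits, which are finite, gives $p_k/\bar p_k\to1$. So $t_{k+2}/t_k\to\Lambda$. By (18), $\rho_k\sim t_k(1+\bar p_k)$, and therefore $\rho_{k+2}/\rho_k\to\Lambda$. It follows that $\log\rho_k\sim\frac k2\log\Lambda$, and summation gives $\log G_k\sim\frac{k^2}4\log\Lambda$. ■

This proof uses the line search only through (3). So Theorem 1 also holds when $\alpha_k$ is a global minimizer along the ray, as in [5].

### B. Starting Points near the Minimizer

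If $x_0$ is close to $x^*$, then $f(x_0)$ is smaller than the minimum of $f$ on the boundary of $\Omega$. Since $f$ decreases along each step, the run stays in $\Omega$. The next theorem shows that the linear speed then disappears, and that the second speed is confined to thin cusps around the eigendirections.

**Theorem 2.** *Let $n=2$ and let Assumption 1 hold. Write $x_0-x^*=h=(h_1,h_2)$ in an orthonormal eigenbasis of $A$. There is a constant $C_0$ such that, for all sufficiently small $h$:*

*(i) the run terminates or is Q-superlinear;*

*(ii) if $\kappa>1$ and $|h_1h_2|\ge C_0\|h\|^3$, then the run restarts at every even $k\ge2$ with $g_k\neq0$, and it terminates or is of type (III).*

*The points that violate the inequality in (ii) fill a fraction $O(\varepsilon)$ of the disk $\|h\|\le\varepsilon$.*

*Proof:* Since $V_0=0$, Lemma 3 gives $V_k=O(G_0)$ uniformly in $k$. A run of type (I) satisfies (16), so this type is impossible for small $h$. Theorem 1 now proves (i).

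Let $\lambda_1<\lambda_2$ be the eigenvalues of $A$. From $g_0=Ah+O(\|h\|^2)$ we get

$$a_0|m_0|=(\lambda_2-\lambda_1)\lambda_1\lambda_2\frac{|h_1h_2|}{\|Ah\|^2}+O(\|h\|).$$

So $|m_0|\ge ZG_0$ if $C_0$ is large enough. Suppose that $t_k=0$ and $|m_k|\ge ZG_k$. By Lemma 3, $G_{k+2}=O(G_k^2)\le\frac12\gamma^2G_k$ for small $h$. Unless the run terminates, Lemma 3(iv) then gives $t_{k+2}=0$ and $|m_{k+2}|\ge ZG_{k+2}$.

By induction the run restarts at every even index, which excludes type (II). The last statement follows by using polar coordinates. ■

### C. Superlinear Convergence in Three Variables

In three variables, a speed of the second kind occurs on an open set of starting points. The theorem includes quadratics. So the alternative of termination or linear convergence, known from [9]–[11], fails for MMSIS.

**Theorem 3.** *Let $n=3$ and let Assumption 1 hold. Suppose that the eigenvalues $\lambda_1<\lambda_2<\lambda_3$ of $A$ satisfy*

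$$\frac{2\lambda_2}{\lambda_1+\lambda_3}>\epsilon+\epsilon^4,\qquad \epsilon=\frac{\lambda_3-\lambda_1}{\lambda_3+\lambda_1}. \tag{19}$$

*Then every neighborhood of $x^*$ contains a nonempty open set of starting points from which Algorithm 1 does not terminate, restarts at $k=3,6,9,\dots$, and satisfies $\log\|g_k\|\sim-\eta k^2$ for some $\eta=\eta(x_0)>0$.*

Condition (19) holds for every simple spectrum with $\kappa\le2.8$. For any $\kappa$, it holds when $\lambda_2$ is close enough to $\lambda_3$.

*Proof:* Multiplying $f$ by a positive constant does not change the iterates. So we may take $A=\operatorname{diag}(1-\epsilon,\,1+\epsilon\tau,\,1+\epsilon)$ with $|\tau|<1$.

*Step 1: three steps on the quadratic.* After rescaling and reversing axes, let

$$g_0=-d_0=(\cos\varphi,\ \delta,\ \sin\varphi).$$

Here $\delta>0$ is small, and $\varphi$ lies in a short closed interval $I$ centered at $\pi/4$. All estimates are uniform on $I$.

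Since $g_1\perp g_0$, we have $\beta_1=G_1^2/G_0^2$. So the first two steps are those of the linear conjugate gradient method. Thus $g_0,g_1,g_2$ are orthogonal, $d_1^TAd_0=0$, and $g_i=P_i(A)g_0$ for $i=1,2$. The polynomial $P_i$ has degree $i$, and its coefficients are analytic in $(\varphi,\delta^2)$. At $\delta=0$, we have $P_2(\lambda)=(1-\lambda/\lambda_1)(1-\lambda/\lambda_3)$. Hence

$$g_2=(0,P_2(\lambda_2)\delta,0)+O(\delta^2),\qquad G_1\asymp1,\qquad G_2\asymp\delta .$$

Put $\vartheta=1/(1+\beta_1)$. Then $\|d_1\|^2=G_1^2/\vartheta$ and $\beta_2=\vartheta G_2^2/G_1^2$. So $d_2=-g_2+O(\delta^2)$, and $\alpha_2\to1/\lambda_2$ as $\delta\to0$.

The vector $Ag_0$ lies in the span of $g_0$ and $g_1$, and it is orthogonal to $d_1$. Hence $g_0^Tg_3=\alpha_2d_2^TAg_0=0$. Together with $g_3\perp d_2$, this gives

$$g_3=\xi\,(g_1-\vartheta g_2)$$

for a scalar $\xi$. Its value follows from

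$$-\xi G_1^2=g_3^Td_1=\frac{\alpha_2}{\alpha_1}d_2^T(g_2-g_1)=-\frac{\alpha_2}{\alpha_1}(1-\vartheta)G_2^2 .$$

Consequently $G_3\asymp\xi\asymp\delta^2$, and

$$\frac{G_3^2}{|g_3^Tg_2|}=\frac{\alpha_2\beta_1}{\alpha_1}\big(1+O(\delta^2)\big). \tag{20}$$

At $(\varphi,\delta)=(\pi/4,0)$, we have $P_1(\lambda)=1-\lambda$, $\beta_1=\epsilon^2$ and $\alpha_1=1/(1-\epsilon^2)$. The limit of (20) there is $\epsilon^2(1-\epsilon^2)/\lambda_2$, which is less than $1$ by (19). Therefore $\beta_3=0$ when $I$ and $\delta$ are small.

At $\delta=0$, the first and third components of $g_1$ form a nonzero vector orthogonal to $(\cos\varphi,\sin\varphi)$. So the next cycle starts with the parameters

$$\varphi^+=\frac\pi2-\varphi+O(\delta^2),\qquad \delta^+=\big(|\nu(\varphi)|+O(\delta^2)\big)\delta, \tag{21}$$

where $\nu(\varphi)$ is the value of $(P_1(\lambda_2)-\vartheta P_2(\lambda_2))/G_1$ at $\delta=0$. In particular,

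$$\nu(\pi/4)=-\tau+\frac{\epsilon(1-\tau^2)}{1-\epsilon^4}.$$

This number exceeds $-1$. It is less than $1$ exactly when $\epsilon(1-\tau)<1-\epsilon^4$, which is (19).

The function $\nu$ is analytic on $(0,\pi/2)$. It is not identically zero, since its numerator tends to $(1-\lambda_2/\lambda_1)\lambda_2/\lambda_3\neq0$ as $\varphi\to0$. So there is an interior point $\bar\varphi$ of $I$ with $0<|\nu|<1$ at both $\bar\varphi$ and $\pi/2-\bar\varphi$.

*Step 2: general $f$.* Let $G$ be the gradient norm at the start of a cycle, before rescaling. The three steps obey

$$g_{i+1}=g_i+\frac{\|g_i\|^2}{d_i^TA_id_i}A_id_i,\qquad \|A_i-A\|=O(G).$$

This recurrence and the direction update are homogeneous of degree one in the gradients and directions. So we may rescale as in Step 1.

The three steps involve finitely many sums, products, norms, absolute values, positive parts and quotients. When $A_i=A$, each denominator is at least a constant times $\delta^2$. The computation therefore magnifies sufficiently small changes of the $A_i$ by at most a fixed power of $1/\delta$. Hence there is an integer $\ell$ such that, if $G\le\delta^\ell$ and $\delta$ is small, the rescaled vectors $g_1,g_2,g_3$ differ from those of Step 1 by $O(\delta^5)$. Such errors preserve the restart, the relations (21), and the orders of $G_1,G_2,G_3$.

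*Step 3: iteration.* Start with $\varphi$ close to $\bar\varphi$, with $\delta>0$ small, and with $0<G<\delta^\ell$. Since $\nabla f$ is a local homeomorphism, these conditions give nonempty open sets of points arbitrarily near $x^*$.

Let $\varphi_j,\delta_j$ be the parameters of the $j$-th cycle. While $\varphi_j$ remains near $\bar\varphi$ or $\pi/2-\bar\varphi$, the ratios $\delta_{j+1}/\delta_j$ lie in a fixed compact subset of $(0,1)$. The errors in the angle in (21) then add up to $O(\delta_0^2)$, so $\varphi_j$ does remain there. The condition $G<\delta^\ell$ is also inherited, because $G$ is multiplied by $O(\delta_j^2)$ in each cycle.

By induction the cycles continue forever, and $\varphi_{2j}$ converges to some $\varphi_\infty$. Thus

$$\delta_{j+2}/\delta_j\to\Gamma:=|\nu(\varphi_\infty)\,\nu(\pi/2-\varphi_\infty)|\in(0,1).$$

Finally, $G_{3j+i}\asymp\delta_j^{\,i-1}G_{3j}$ for $i=1,2,3$. Summation of the logarithms gives $\log G_k\sim\frac{k^2}{18}\log\Gamma$. ■

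## IV. Examples and Comparison

We first show that no case of Theorem 1 can be dropped. We modify a quadratic away from its minimizer, so that the first step leads onto a prescribed orbit. A device of this kind is used for a different method in [19].

**Theorem 4.** *For every $\kappa>1$ and each of the types (I), (II), (III), there is a strongly convex $f\in C^\infty(\mathbb R^2)$ with $A=\operatorname{diag}(1,\kappa)$ on which Algorithm 1 has a nonterminating run of that type.*

*Proof:* Let $q(x)=\frac12x^TAx$. Choose an orthonormal pair $(e_0,v_0)$ with $m:=v_0^TAe_0/e_0^TAe_0>0$, and choose $t_1\in[0,m]$. Define a *model orbit* by taking $A_k=A$, using (7) with the plus sign for $k\ge0$, and using (6) for $k\ge1$. The orbit depends continuously on $t_1$. Relations (11) and (12) hold without error terms for $k\ge0$, and so does (13) for $k\geq1$. In particular, $m_k\ge\kappa^{-k}m>0$.

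Every model orbit with $0<t_1<m$ comes from an actual run. Indeed, put $x_0=-A^{-1}e_0$, and let $x_1$ minimize $q$ along $e_0$. Then $\nabla q(x_0)=-e_0$ and $\nabla q(x_1)=mv_0$. Take a smooth convex function $\chi$ with $\chi(z)=z$ for $z\le q(x_1)$ and $\chi'(q(x_0))=m/t_1$. The function $f=\chi\circ q$ is strongly convex. Its first step ends at $x_1$ and has $r_0=t_1$, so it produces the prescribed value of $t_1$. The later steps lie in the set where $f=q$, and they follow the model orbit until termination.

*Type (I).* Let

$$e_0=\Big(\sqrt{\tfrac{1+s_*}2},\ \sqrt{\tfrac{1-s_*}2}\Big),$$

and let $e'$ be its mirror image in the first axis. Put $v_0=(s_*e_0-e')/\sqrt{1-s_*^2}$ and $t_1=t_*$. By (14), $e_0^TAe'=-\rho_*\,e_0^TAe_0$, so $m=t_*+N(t_*)$. We obtain in turn $e_1=e'$, $a_1=a_0$, $m_1=m$, $t_2=t_*$ and $(e_2,v_2)=(e_0,v_0)$. The orbit has period two, and $\rho_k=\rho_*$ for $k\ge1$.

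*Type (II).* Take $m$ so small that $\kappa m\psi(m)<V_*$. Then $V_k\le V_1<V_*$ for $k\geq1$, so type (I) is impossible.

Let $S_{\rm odd}$ and $S_{\rm even}$ be the sets of $t_1\in[0,m]$ for which $t_k=0$ at some odd, respectively even, index $k\ge1$. If $t_k=0$, then $m_{k+1}=t_{k+1}=m_k>0$ and $t_{k+2}=0$. So the two sets are disjoint. They are relatively open, because the strict inequality $|m_{k+1}-t_{k+1}|<t_{k+1}$ persists under small changes of $t_1$ and forces $t_{k+2}=0$. Also $0\in S_{\rm odd}$, and $m\in S_{\rm even}$ by (11).

Since $[0,m]$ is connected, some $t_1\in(0,m)$ belongs to neither set. For this value, Lemma 2(i) gives $|m_k-t_k|>|t_k|$, and hence $|m_k-t_k|\ge m_k/2$, for all $k\ge1$. Thus $\rho_k$ is at least a positive constant times $\kappa^{-k}$. The run neither terminates nor has type (III), so it has type (II).

*Type (III).* Take $f=q+q^2$ and a starting point as in Theorem 2(ii). We only need to exclude termination. For even $k$, the inequality $|m_k|\ge ZG_k$ gives $g_{k+1}\ne0$. The next line passes through the origin only if $d_{k+1}^TAd_k=0$, which requires

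$$|t_{k+1}|=\|\nabla q(x_{k+1})\|/\|\nabla q(x_k)\|.$$

But $|t_{k+1}|=\rho_k$ equals this ratio multiplied by $(1+2q(x_{k+1}))/(1+2q(x_k))<1$. So the run does not terminate. ■

The same functions separate MMSIS from two of the methods tested in [5].

**Theorem 5.** *Take $f=\chi\circ q$ and $x_0$ as above, with $0<t_1<m$ and $\kappa m\psi(m)<V_*$. Under the exact line search, MMSIS terminates or is Q-superlinear. FR and RMIL do not terminate and are not Q-superlinear.*

*Proof:* For MMSIS, type (I) was excluded above. The three methods have the same $d_0$ and $d_1$. Relations (7), (8) and the error-free form of (11) hold for any coefficient.

For FR, (8) gives $t_{k+1}=m_k-t_k$ for $k\ge1$. By (11), $a_k(m_k-t_k)t_k$ is then a positive constant. Hence $|t_k|\le|m_k|\le\kappa$, and $\rho_k$ is bounded away from zero.

For RMIL, (8) gives $t_{k+1}=c_k^2m_k$. Therefore

$$a_{k+1}(m_{k+1}-t_{k+1})=a_ks_k^2m_k>0,\qquad \frac{m_{k+1}}{m_k}=1+\Big(\frac{a_k}{a_{k+1}}-1\Big)s_k^2 .$$

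The run does not terminate, and $s_k\asymp m_k$. Suppose that $\rho_k\to0$. Then $m_k\to0$, $s_k\sim m_k$, and the eigendirections alternate as in the proof of Theorem 1. It follows that

$$m_{k+2}/m_k=1+\big(\kappa+\kappa^{-1}-2+o(1)\big)m_k^2>1$$

for large $k$, which contradicts $m_k\to0$. ■

We ran no new experiments, but the case of two variables bears directly on those in [5]. Suppose that an objective is a sum of identical functions of disjoint pairs of variables, and that the starting point repeats one pair. The run then consists of copies of a run in two variables, because (4) is unchanged when all vectors are repeated.

At least 52 of the 98 problems in [5, Table I] have this form or have $n=2$. They are Problems 1–14, 21–32, 37–42, 49–64, 69–70 and 89–90. Of these, Problems 21–24 have singular Hessians and are outside our assumptions. On Problems 11–14, for example, [5, Table II] reports 12–14 iterations for MMSIS, 15–52 for RMIL and 75–87 for FR. These counts are consistent with Theorems 1, 2 and 5, although asymptotic results do not determine them.

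## V. Conclusion

Under the exact line search, near a nondegenerate minimizer with Lipschitz Hessian, the MMSIS method in two variables has exactly three possible speeds apart from termination. The only linear behavior is one explicit zigzag, and it cannot be reached from points close to the minimizer. When $\kappa>1$, the truncation in the coefficient restarts the method at every second step from all such points outside thin cusps.

In three variables, under condition (19), the truncation finds the period three on an open set of starting points. It then gives superlinear convergence without termination. Our results do not cover inexact line searches, singular Hessians, the remaining spectra in three variables, or $n\ge4$.
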